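\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fish}{\mathcal{I}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Probability flows of degenerate diffusions:\\
well-posedness criteria and a counterexample\\ with smooth coefficients}
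\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Deterministic samplers for diffusion models rest on the claim that the
probability-flow ODE (PF-ODE) of a diffusion generates a flow with the same
marginals. We study this claim when the noise may be degenerate and state
dependent. The coefficients are smooth and globally Lipschitz, and the initial
density has finite entropy and second moment. Nothing is assumed about the
score at positive times.

We prove that there is a unique, almost everywhere invertible,
marginal-matching flow, initial time included, in each of three situations: the
coefficients satisfy H\"ormander's condition or, more generally, a constant rank
condition; the coefficients are real-analytic, however degenerate; or the
initial density has finite Fisher information, the noise fields are bounded, and
the coefficients have bounded spatial derivatives of orders one to three.

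We then show that the claim is false for general smooth coefficients. We
construct diffusions on the two-dimensional torus, with $C^\infty$ coefficients
and a positive initial density that is H\"older continuous of every order less
than one, whose PF-ODE has no deterministic marginal-matching solution. The
failure can be placed in the forward or in the generative direction. Thus
analyticity cannot be weakened to smoothness, and one derivative of the data
cannot be weakened to any H\"older exponent below one.
\end{abstract}

\noindent Keywords: probability-flow ODE; hypoelliptic diffusions; continuity
equation; generative models.

\tableofcontents

\section{Mimicking a degenerate diffusion}

\subsection{Degenerate noise and probability flows}

Consider the Stratonovich equation
\begin{equation}\label{eq:sde}
 \dd X_t=V_0(t,X_t)\,\dd t+\sum_{i=1}^m V_i(t,X_t)\circ\dd W^i_t,
 \qquad X_0\sim p_0 .
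\end{equation}
The Fokker--Planck equation for the density $p_t$ of $X_t$ can be written as the
continuity equation $\partial_tp+\Div(pv)=0$, where
\begin{equation}\label{eq:v}
 v=V_0+\sum_{i=1}^m u^iV_i,\qquad u^i=-\frac{\Div(pV_i)}{2p}.
\end{equation}
In terms of the It\^o drift $f$ and the matrix $a=\sum_iV_i\otimes V_i$, this is
$v=f-\Div(ap)/(2p)$. The \emph{probability-flow ODE} of Song et al.\
\cite{Song} is
\begin{equation}\label{eq:ode}
 \dot Z_t=v(t,Z_t).
\end{equation}
It is used as if it generated invertible maps carrying $p_s$ to $p_t$. Run
backwards it turns noise into samples, and run forwards it encodes data.

Cont \cite{Cont} pointed out that this use needs a proof, since $v$ contains the
score $\nabla\log p_t$. For scalar nondegenerate noise he constructs a regular
Lagrangian flow under regularity, growth and divergence assumptions on the
score. He also shows that for Brownian motion started from a uniform law no
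trajectory leaves a point outside the initial support. In that example, as he
notes, $p_0$-almost every point still has a unique trajectory and the marginals
are matched. This leaves a basic question.
\begin{quote}
\emph{For a diffusion with smooth coefficients and a reasonable initial density,
does a deterministic marginal-matching flow always exist? If not, what
guarantees it?}
\end{quote}
The question is most delicate for degenerate noise, which is used in kinetic and
multivariate generative models \cite{DVK,SGR}. Such noise smooths different
directions at different rates, and may leave some directions rough forever.

\subsection{Contributions}

We assume that the vector fields are smooth and globally Lipschitz in space, and
that $p_0$ has finite entropy and second moment. We call the PF-ODE \emph{well
posed} if it has a solution with marginals $p_t$, unique in law, whose path is
determined by its position at any one time (Definition~\ref{def:wp}). We prove
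three results.
\begin{enumerate}
\item \emph{Structure of the coefficients suffices}
(Theorem~\ref{thm:rank}). The PF-ODE is well posed on $[0,T]$ if the brackets of
the vector fields have constant rank, in particular under the parabolic
H\"ormander condition. It is also well posed if the vector fields are
real-analytic, with no rank condition. The density $p_0$ may be discontinuous,
unbounded and zero on large sets.
\item \emph{One derivative of the data suffices} (Theorem~\ref{thm:fisher}). If
$p_0$ has finite Fisher information, the PF-ODE is well posed with no structural
condition, provided the noise fields are bounded and all the fields have bounded
second and third spatial derivatives.
\item \emph{Without either, the PF-ODE can fail} (Theorem~\ref{thm:ce}). There
are equations
\[
 \dd X^1_t=\sigma(t)\,\dd W_t,\qquad \dd X^2_t=b(t,X^1_t)\,\dd t
\]
on $\T^2$, with $\sigma,b\in C^\infty$ and a positive
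$p_0\in\bigcap_{\alpha<1}C^\alpha$, such that $Z_0$ is not a function of $Z_T$
for any solution of \eqref{eq:ode} with the correct marginals. In a second
example $Z_T$ is not a function of $Z_0$. In a third, uniqueness in law fails.
\end{enumerate}
In the examples the SDE has a smooth stochastic flow, the density is bounded
above and below, and the score is exact. They show that the first result fails
if ``analytic'' is replaced by ``$C^\infty$'', and that the order of regularity
in the second is optimal.

\subsection{Relation with previous research}

Mimicking the marginals of a process by simpler dynamics goes back to Gy\"ongy
\cite{Gyongy}. For reversible elliptic diffusions the flow of \eqref{eq:ode} is
the heat-flow transport of Kim and Milman \cite{KM}. For Gaussian noising,
Lipschitz bounds on the score give a classical theory, see for instance
\cite{MWXY}, and Wan et al.\ \cite{WWMW} prove convergence of the reverse
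trajectories under geometric assumptions on the data.

The closest work is \cite{Cont}, which uses the theory of DiPerna, Lions and
Ambrosio \cite{DL,Amb}; see also \cite{Cont2} for reflected diffusions. Our
setting differs in two ways. First, \cite{Cont} allows drifts of bounded
variation but needs nondegenerate noise and hypotheses on the score, whereas we
take smooth coefficients and need neither. Second, our flows are defined almost
everywhere for $p_s$ rather than for Lebesgue measure. Cont's example shows that
this change is necessary.

Theorem~\ref{thm:rank} uses the theorems of H\"ormander \cite{Hormander} and
Nagano \cite{Nagano} and the scaling maps of Nagel, Stein and Wainger
\cite{NSW}. The argument that keeps trajectories away from the zeros of $p$ is
that of Teufel and Tumulka \cite{TT} for Bohmian mechanics. At time zero we use
an anisotropic form of Nagumo's uniqueness criterion \cite{Nagumo}. For
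Theorem~\ref{thm:fisher} we differentiate the Fisher information along flows of
vector fields, as Guillen and Silvestre \cite{GS} do for the Landau equation,
and adapt the commutator argument of \cite{DL}.

Loss of uniqueness through mixing at finer and finer scales is known for rough
velocity fields \cite{Depauw}, and alternating H\"older shears are used for this
purpose in \cite{DEIJ,CCS}. We borrow that geometry. The difference is that we
cannot prescribe the rough velocity. It must be produced by the score of a
smooth diffusion, which tends to destroy the roughness it feeds on.

\subsection{Outline}

Section~\ref{sec:def} states the assumptions. Section~\ref{sec:euler} contains
the estimates on the density. Section~\ref{sec:lag} proves the two
well-posedness theorems, using a local result at the initial time which is
proved in Section~\ref{sec:zero}. Section~\ref{sec:ce} constructs the
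counterexamples, and Section~\ref{sec:disc} draws consequences for generative
models.

\section{Definitions and assumptions}\label{sec:def}

The state space $M$ is $\R^d$ or $\T^d$, where $\T=\R/2\pi\mathbb Z$ carries
normalised Lebesgue measure. The vector fields are defined on $J\times M$, where
$J$ is an open interval containing $[0,T]$. The operators $\nabla$ and $\Div$
act on the space variable.

\begin{assumption}[Coefficients (C)]\leavevmode
\begin{enumerate}
\item[(C1)] $V_0,\dots,V_m$ are $C^\infty$ on $J\times M$ and
$\nabla V_0,\dots,\nabla V_m$ are bounded.
\item[(C2)] $V_1,\dots,V_m$ are bounded, and $\nabla^2V_i,\nabla^3V_i$ are
bounded for $0\le i\le m$.
\end{enumerate}
\end{assumption}

Let $\mathcal A$ be the smallest family of time-dependent vector fields that
contains $V_1,\dots,V_m$ and is closed under Lie brackets and under
$A\mapsto\partial_tA+[V_0,A]$. Put
$\mathcal D(t,x)=\operatorname{span}\{A(t,x):A\in\mathcal A\}$.

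\begin{assumption}[Structure (H)]\leavevmode
\begin{enumerate}
\item[(H1)] $\dim\mathcal D(t,x)$ is constant on $J\times M$.
\item[(H2)] $V_0,\dots,V_m$ are real-analytic on $J\times M$.
\end{enumerate}
\end{assumption}
The parabolic H\"ormander condition is (H1) with dimension $d$.

\begin{assumption}[Initial density (I)]\leavevmode
\begin{enumerate}
\item[(I1)] $\Ent(p_0):=\int p_0\log p_0<\infty$ and, if $M=\R^d$,
$\int|x|^2p_0<\infty$.
\item[(I2)] $p_0\in W^{1,1}(M)$ and $\Fish(p_0):=\int|\nabla p_0|^2/p_0<\infty$.
\end{enumerate}
\end{assumption}

\begin{definition}\label{def:wp}
A \emph{mimicking solution} is a process $(Z_t)_{t\in[0,T]}$ with absolutely
continuous paths such that, almost surely, \eqref{eq:ode} holds for a.e.\ $t$,
and such that $Z_t$ has density $p_t$ for every $t$. The PF-ODE is \emph{well
posed} if a mimicking solution exists, its law is unique, and for every
$s\in[0,T]$ its path is almost surely a Borel function of $Z_s$.
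\end{definition}

The definition is unchanged if $v$ is modified on a $p\,\dd x\,\dd t$-null set.
If the PF-ODE is well posed, we may write $Z_t=Z_{s,t}(Z_s)$. The map $Z_{s,t}$
then pushes $p_s$ to $p_t$, and $Z_{t,r}\circ Z_{s,t}=Z_{s,r}$ holds
$p_s$-a.e.\ for all $r,s,t$. In particular $Z_{0,T}$ and $Z_{T,0}$ are inverse
to each other almost everywhere.

We use the mollifier $\rho(x)=c\exp(-\sqrt{1+|x|^2})$ on $\R^d$ and write
$\rho_\varepsilon=\varepsilon^{-d}\rho(\cdot/\varepsilon)$ and
$g_\varepsilon=\rho_\varepsilon*g$. Functions on $\T^d$ are treated as periodic
functions.

\section{Eulerian viewpoint: estimates on the density}\label{sec:euler}

\begin{proposition}\label{prop:euler}
Assume \textup{(C1)} and \textup{(I1)}.
\begin{enumerate}
\item[\textup{(a)}] $X_t$ has a density, $p\in C([0,T];L^1)$, and
$\Div(pV_i)=-2pu^i$ in distributions, where
\begin{equation}\label{eq:energy}
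 \int_0^T\!\!\int_M|u|^2p\,\dd x\,\dd t<\infty .
\end{equation}
A mimicking solution exists.
\item[\textup{(b)}] If \textup{(C2)} and \textup{(I2)} also hold, then
$\sup_t\Fish(p_t)<\infty$, $p|v|^2\in L^1((0,T)\times M)$ and
$pv\in L^1(0,T;W^{1,1}(M))$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: approximation.} Replace $p_0$ by $\rho_\varepsilon*p_0$. If
$M=\R^d$, also replace $V_i$ by $\chi(\varepsilon x)V_i$, where
$\chi\in C_c^\infty$ equals $1$ near the origin. The bounds in (C1), and those
in (C2) when assumed, hold uniformly in $\varepsilon\le1$. By convexity the
initial entropy and Fisher information do not increase.

The new equation generates a stochastic flow of diffeomorphisms \cite{Kunita}
that fixes every point outside a compact set. Its density is therefore smooth,
positive, and independent of $t$ outside that set. Second moments are bounded
uniformly, because the It\^o coefficients grow at most linearly. Started from
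the same point, the old and new equations agree until the exit from a large
ball. Hence the marginals converge in total variation, uniformly in $t$, as
$\varepsilon\to0$. This gives $p\in C([0,T];L^1)$. In Steps 2 and 3 we work with
the approximations.

\emph{Step 2: entropy.} Since $V_i\cdot\nabla p=-p(2u^i+\Div V_i)$,
\[
 \frac{\dd}{\dd t}\Ent(p_t)=\int v\cdot\nabla p
 =-\int p\Div V_0-\sum_i\int p\,u^i(2u^i+\Div V_i)\le C-\int p|u|^2 .
\]
The entropy is bounded below in terms of the second moment, so
\eqref{eq:energy} holds uniformly.

\emph{Step 3: Fisher information.} Assume (C2) and (I2). Put
$T_ip=-\Div(pV_i)$, so that $\partial_tp=T_0p+\frac12\sum_{i\ge1}T_i^2p$. Fix
$t$ and $i$. Let $\varphi_\lambda$ be the flow of $V_i(t,\cdot)$ and let
$p^\lambda$ be the image of $p=p_t$ under $\varphi_\lambda$. Then
\[
 \Fish(p^\lambda)=\int p\,\big|(\nabla\varphi_\lambda)^{-\top}
 (\nabla\log p-\nabla\log\det\nabla\varphi_\lambda)\big|^2 .
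\]
At $\lambda=0$, the first derivative of this expression for $i=0$, and its
second derivative for $i\ge1$, are bounded by $C(1+\Fish(p))$. They equal
$\Fish'(p)[T_0p]$ and $\Fish'(p)[T_i^2p]+\Fish''(p)[T_ip,T_ip]$ respectively.
Moreover $\Fish''(p)[q,q]=2\int p|\nabla(q/p)|^2$ and $T_ip=2pu^i$. Therefore
\[
 \frac{\dd}{\dd t}\Fish(p_t)+4\sum_i\int p|\nabla u^i|^2\le C(1+\Fish(p_t)),
\]
and Gr\"onwall's lemma bounds $\sup_t\Fish(p_t)$ and $\iint p|\nabla u|^2$.
Integration by parts gives
\[
 \int p(u^i)^4=\frac32\int p(u^i)^2\,V_i\cdot\nabla u^i ,
\]
so $\int p(u^i)^4\le C\int p|\nabla u^i|^2$. Hence
$\nabla(pu^i)/p=\nabla u^i+u^i\nabla\log p$ is bounded in
$L^{4/3}(p\,\dd x\,\dd t)$.

\emph{Step 4: the limit.} For $1<r<\infty$, a distribution $S$ has the form
$pF$ with $\|F\|_{L^r(p)}\le C$ if and only if
$|\langle S,\phi\rangle|\le C\|\phi\|_{L^{r'}(p)}$ for all test functions
$\phi$. This condition passes to the limit for $S=\Div(pV_i)$, $S=\nabla p_t$
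and $S=\nabla\Div(pV_i)$. We obtain \eqref{eq:energy}. Under (C2) and (I2) we
also obtain (b), using the second moment for the terms that contain $V_0$.

Finally $\iint p|v|/(1+|x|)<\infty$ by \eqref{eq:energy}. The superposition
principle \cite{Amb} states that, under this condition, a narrowly continuous
probability solution of the continuity equation is the family of marginals of a
law on integral curves of $v$. This law is a mimicking solution.
\end{proof}

\section{Lagrangian viewpoint: the deterministic flow}\label{sec:lag}

\begin{theorem}[Constant rank or analytic coefficients]\label{thm:rank}
Assume \textup{(C1)}, \textup{(I1)}, and either \textup{(H1)} or \textup{(H2)}.
Then the PF-ODE is well posed on $[0,T]$.
\end{theorem}

\begin{theorem}[Finite Fisher information]\label{thm:fisher}
Assume \textup{(C1)}, \textup{(C2)}, \textup{(I1)} and \textup{(I2)}. Then the
PF-ODE is well posed on $[0,T]$.
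\end{theorem}

\begin{corollary}[Generative models]\label{cor:models}
Assume \textup{(I1)}. Let $\sigma$ and $\beta$ be smooth positive functions of
time, and let $f$ be smooth with bounded spatial gradient. The PF-ODE is well
posed for
\begin{enumerate}
\item[\textup{(i)}] $\dd X=f(t,X)\,\dd t+\sigma(t)\,\dd W$;
\item[\textup{(ii)}] the kinetic model $\dd X=\beta(t)Y\,\dd t$,
$\dd Y=f(t,X,Y)\,\dd t+\sigma(t)\,\dd W$;
\item[\textup{(iii)}] $\dd X=K(t)X\,\dd t+\Sigma(t)\,\dd W$, for any
real-analytic matrices $K$ and $\Sigma$.
\end{enumerate}
\end{corollary}
Indeed, H\"ormander's condition holds in (i) and (ii), and (H2) holds in (iii).

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
We list properties that hold almost surely for every mimicking solution, and
show that two paths with these properties coincide if they ever meet. By
\eqref{eq:energy}, the first property is
\begin{equation}\label{eq:pathenergy}
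 \int_0^T|u(t,Z_t)|^2\,\dd t<\infty .
\end{equation}
Fix $T'>T$ in $J$; the density is defined up to time $T'$.

\emph{Step 1: removing the drift.} The functions $u^i$ are characterised by
$\int(V_i\phi)\,p_t=2\int\phi\,u^ip_t$, which involves only the law of $X_t$ and
the vector field $V_i$. So \eqref{eq:sde} and \eqref{eq:ode} keep their form
under time-dependent changes of variables. We pull everything back by the flow
of $V_0$. This preserves (H1), (H2) and the conclusions of
Proposition~\ref{prop:euler}(a), and reduces us to $V_0=0$. The bounds in (C1)
will not be used again.

Now $\mathcal A$ is closed under $\partial_t$, and
$\mathcal D(t,x)=\mathcal D(x)$ does not depend on $t$. Under (H1), this is
because a local frame of $\mathcal D$ taken from $\mathcal A$ solves a linear
differential equation in $t$. Under (H2), a covector that annihilates
$\mathcal D(t_0,x)$ annihilates all time derivatives of each $A(\cdot,x)$ at
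$t_0$, and hence annihilates $A(t,x)$ for all $t$.

\emph{Step 2: reduction to H\"ormander operators.} Let $n$ be the maximal
dimension of $\mathcal D$, and let $O$ be the open set where it is attained. We
may assume $n\ge1$. Under (H1), $O=M$.

Under (H2), $M\setminus O$ lies in the zero set of a nonzero analytic function,
so $Z_0\in O$ almost surely. Nagano's theorem \cite{Nagano} says that a Lie
algebra of analytic vector fields has an integral manifold through every point.
Thus every point lies on a submanifold whose tangent spaces are
$\mathcal D(x)$. With the controls $u^i(t,Z_t)$ held fixed, \eqref{eq:ode} has
unique solutions and can be solved locally within that submanifold. So
$\dim\mathcal D(Z_t)$ is locally constant in $t$, and $Z$ stays in $O$.

By the theorem of Frobenius, $O$ is covered by countably many charts
$U\times U'\subset\R^n\times\R^{d-n}$, with coordinates $(y,z)$, in which
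$\mathcal D$ is spanned by the $\partial_{y_k}$. We take each chart relatively
compact in a larger one, and let $p$ denote the density in the chart. The
Fokker--Planck equation is
\begin{equation}\label{eq:fp}
 \partial_tp=\tfrac12\sum_i(V_i+\Div V_i)^2p,
\end{equation}
and contains no derivative in $z$. For a.e.\ $z$, the slice $p(\cdot,\cdot,z)$
is therefore an integrable solution of \eqref{eq:fp} on $(0,T')\times U$. It has
a smooth version by H\"ormander's theorem \cite{Hormander}. These versions are
limits of mollifications in $(t,y)$, so they form a Borel function of $(t,y,z)$.
Since $p\in C([0,T];L^1)$, there is a sequence $t_k\downarrow0$ such that
$p(t_k,\cdot,z)\to p_0(\cdot,z)$ in $L^1(U)$ for a.e.\ $z$.

While $Z$ is in a chart, its coordinate $z$ is locally constant. Since $Z_t$
has a density for every rational $t$, almost surely this coordinate never takes
an exceptional value. By Fubini's theorem, almost surely and for a.e.\ $t$,
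$p(t,Z_t)>0$ and $u(t,Z_t)$ is given by \eqref{eq:v} with the smooth version of
$p$.

\emph{Step 3: positive times.} Let $K\subset(0,T')\times U$ be compact and put
$c(z)=\int_K|\partial_tp|\,\dd y\,\dd t$. This is finite for a.e.\ $z$, and
\[
 \E\int_0^T\Big(\mathbf 1_{K\times U'}\,\frac{|\partial_tp|}{p\,(1+c)}\Big)
 (t,Z_t)\,\dd t<\infty .
\]
Also $|v\cdot\nabla p|/p\le C(1+|u|^2)$ in the chart. Let $K$ run through a
countable exhaustion. Almost surely, on every compact subinterval of $(0,T]$
that $Z$ spends in a chart, the function $g(t)=p(t,Z_t)$ is absolutely
continuous and a.e.\ positive, and $\dot g/g$ is integrable. By Gr\"onwall's
lemma $g$ has no zero.

Suppose that two such paths meet at a time $t>0$. Near $t$ they lie in the same
slice, and there they solve an ODE whose vector field is smooth near the meeting
point. So they agree near $t$. The set of meeting times is thus open and closed
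in $(0,T]$, and the paths coincide.

\emph{Step 4: the initial time.} Apply Proposition~\ref{prop:zero} below to each
slice, with the same degree $D$ throughout a chart. Its exceptional set is then
Borel in $(y,z)$ and has $p_0$-measure zero, so $Z_0$ avoids it almost surely.
By \eqref{eq:pathenergy}, two paths that start at the same non-exceptional point
agree for small times. By Step 3 they coincide.

\emph{Step 5: conclusion.} Let $Z$ and $Z'$ be mimicking solutions and let
$s\in[0,T]$. Couple them so that $Z_s=Z'_s$ and so that they are conditionally
independent given this position. By Steps 3 and 4, $Z=Z'$ almost surely. Hence
the two laws are equal, and the conditional law of the path given $Z_s$ is a
Dirac mass.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
Let $q=\theta p$, with $|\theta|\le1$, be a weakly continuous solution of
$\partial_tq+\Div(qv)=0$. We claim that
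\begin{equation}\label{eq:cons}
 t\mapsto\int q_t^2/p_t\quad\text{is constant on }[0,T].
\end{equation}
Put $j=pv$, $\theta^\varepsilon=q_\varepsilon/p_\varepsilon$ and
$v^\varepsilon=j_\varepsilon/p_\varepsilon$. The two continuity equations give
\[
 \frac{\dd}{\dd t}\int\frac{q_\varepsilon^2}{p_\varepsilon}
 =2\int\nabla\theta^\varepsilon\cdot R^\varepsilon,\qquad
 R^\varepsilon(x)=\int\rho_\varepsilon(x-y)\,\theta(y)
 \big(j(y)-v^\varepsilon(x)p(y)\big)\dd y .
\]
The function $j-v^\varepsilon(x)p$ has mean zero for the density
$\rho_\varepsilon(x-\cdot)$. Every log-concave density satisfies an $L^1$
Poincar\'e inequality \cite{Bobkov}. By scaling and the Cauchy--Schwarz
inequality,
\[
 |R^\varepsilon|\le C\varepsilon\big(|\nabla j|_\varepsilon
 +|v^\varepsilon|\,|\nabla p|_\varepsilon\big)\le C\varepsilon\,G_\varepsilon,
 \qquad G:=|\nabla j|+p|v|^2+|\nabla p|^2/p .
\]
By Proposition~\ref{prop:euler}(b), $G$ is integrable in space and time. It
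vanishes a.e.\ on $\{p=0\}$. Since $|\nabla\rho|\le\rho$,
\[
 \varepsilon|\nabla\theta^\varepsilon(x)|\le\frac1{p_\varepsilon(x)}
 \int\rho_\varepsilon(x-y)\,|\theta(y)-\theta^\varepsilon(x)|\,p(y)\,\dd y .
\]
The right side is at most $2$, and tends to zero a.e.\ on $\{p>0\}$ by the
Lebesgue differentiation theorem. As $G_\varepsilon\to G$ in $L^1$, we get
$\iint|\nabla\theta^\varepsilon\cdot R^\varepsilon|\to0$. For every $t$ we have
$\int q_\varepsilon^2/p_\varepsilon\to\int q^2/p$, because $q^2/p$ is a
Lipschitz function on the cone $|q|\le p$. This proves \eqref{eq:cons}.

Let $Z$ be a mimicking solution, $s\in[0,T]$, and $\phi$ a Borel function with
$|\phi|\le\frac12$. Then $\theta_t(x)=\E[\phi(Z_s)\mid Z_t=x]$ defines a
solution $q$ as above. By \eqref{eq:cons},
$\E\,\theta_t(Z_t)^2=\E\,\phi(Z_s)^2$, so $\phi(Z_s)=\theta_t(Z_t)$. Thus $Z_s$
is a function of $Z_t$ for all $s$ and $t$, and by continuity so is the path.
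For two mimicking solutions, the difference of the corresponding functions $q$
vanishes at time $s$, and hence at all times by \eqref{eq:cons}. So the two
solutions are generated by the same maps and have the same law.
\end{proof}

\section{The score near the initial time}\label{sec:zero}

For rough data the Lipschitz constant of $v$ need not be integrable at $t=0$.
We show that, near almost every starting point, it is $o(1/t)$ in coordinates
adapted to the diffusion, and that this is enough for uniqueness.

Let $U\subset\R^n$ be open and bounded, let $V_1,\dots,V_m$ be smooth on
$[0,T]\times U$, and let $V_0=0$. Give $V_1,\dots,V_m$ degree $1$. Degrees add
under brackets, and $\partial_t$ adds $2$. Let $A_1,\dots,A_q$ list all
expressions in $\mathcal A$ of degree at most $D$, with degrees $d_j$. Assume
that the vectors $A_j(0,y)$ span $\R^n$ for every $y\in U$. Let $B(y,r)$ be the
set of points reached from $y$ in unit time by a curve with velocity
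$\sum_jc_j(s)A_j(0,\cdot)$, where $\sup_s|c_j(s)|<r^{d_j}$.

\begin{proposition}\label{prop:zero}
Let $p\ge0$ be a smooth integrable solution of \eqref{eq:fp} on $(0,T)\times U$,
with $p_{t_k}\to p_0$ in $L^1(U)$ along a sequence $t_k\downarrow0$. Almost
every $y\in U$ satisfies
\begin{equation}\label{eq:leb}
 \omega(r):=\frac1{|B(y,r)|}\int_{B(y,r)}|p_0-p_0(y)|\longrightarrow0
 \qquad(r\to0).
\end{equation}
If \eqref{eq:leb} holds and $p_0(y)>0$, then any two solutions of
\eqref{eq:ode} that start at $y$, and along which $|u|^2$ is integrable near
$t=0$, agree for small times.
\end{proposition}

We use two known results. Write $\B_a$ for the Euclidean ball of radius $a$
centred at $0$.

\smallskip\noindent
\emph{Scaling maps} (\cite{NSW}; see \cite[Section~7]{SS} for this form).
Suppose that the spanning fields $A_j(0,\cdot)$ satisfy
$[A_j,A_k]=\sum_{d_l\le d_j+d_k}c_{jk}^lA_l$ with smooth coefficients. Then the
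following hold uniformly for small $r$ and for $y$ in a compact set. The balls
are doubling: $|B(y,2r)|\le C|B(y,r)|$. There is a diffeomorphism $\Phi_r$ from
$\B_1$ onto an open subset of $B(y,r)$, with $\Phi_r(0)=y$ and Jacobian
comparable to $|B(y,r)|$. The fields $Y_j^r=\Phi_r^*(r^{d_j}A_j(0,\cdot))$ are
bounded in every $C^k(\B_1)$. They span uniformly, meaning that at each point
some $n$ of them have determinant at least $1/C$ in absolute value.

The bracket relation holds here: $[A_j,A_k]$ is in the list if $d_j+d_k\le D$,
and otherwise we use the spanning property.

\smallskip\noindent
\emph{Uniform hypoellipticity} (\cite{Hormander}; for the uniformity see
\cite[Chapter~5]{BB}). Consider a family of operators $\sum_iE_i^2+E_0+c$ on a
fixed open set. Suppose that their coefficients are bounded in every $C^k$, and
that the brackets of $E_0,\dots,E_m$ up to a fixed length span uniformly. Then
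for every compact set $K$ and every $k$, the solutions $g$ of the homogeneous
equations satisfy $\|g\|_{C^k(K)}\le C\|g\|_{L^1}$, with one constant $C$ for
the whole family.

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
The first assertion is the Lebesgue differentiation theorem for doubling balls.
Fix $y$ satisfying \eqref{eq:leb}, with $c_0:=p_0(y)>0$.

\emph{Step 1: rescaling.} Since the $Y_j^r$ are bounded, there is
$\lambda\in(0,1)$ with $B(y,\lambda r)\subset\Phi_r(\B_{1/2})$ for all small
$r$. The map $\Phi_r^{-1}\circ\Phi_{\lambda r}$ sends $Y_j^{\lambda r}$ to
$\lambda^{d_j}Y_j^r$. Its differential is thus bounded by $C\lambda$, with $C$
independent of $\lambda$. Decreasing $\lambda$, we may assume that
\begin{equation}\label{eq:contract}
 \Phi_r^{-1}\circ\Phi_{\lambda r}\ \text{ is $\tfrac12$-Lipschitz on }\B_1 .
\end{equation}

If $g$ is smooth, then $g\circ\Phi_r$ is bounded in every $C^k$, because
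$Y_j^r(g\circ\Phi_r)=r^{d_j}(A_jg)\circ\Phi_r$ and the $Y^r_j$ span uniformly.
For $A\in\mathcal A$ of degree $e$, put
$A^r(s,\cdot)=\Phi_r^*(r^eA(r^2s,\cdot))$ for $0\le s\le1$. Taylor's formula
gives
\[
 r^eA(r^2s,\cdot)=\sum_{e+2k\le D}\frac{s^k}{k!}\,r^{e+2k}\partial_t^kA(0,\cdot)
 +r^{D+1}\sum_jg_j(r,s,\cdot)A_j(0,\cdot),
\]
where the $g_j$ are smooth in $s$ and in space, uniformly in $r$. Hence $A^r$ is
bounded in every $C^k([0,1]\times\B_1)$. The rescaling commutes with brackets,
and $\partial_sA^r=(\partial_tA)^r$. The fields $A_j^r$ equal $Y_j^r$ at $s=0$,
so they span uniformly for $0\le s\le\kappa$ if $\kappa$ is small.

The function $p^r(s,\zeta)=p(r^2s,\Phi_r(\zeta))$ solves
\begin{equation}\label{eq:scaled}
 \partial_sp^r=\tfrac12\sum_i(V_i^r+c_i^r)^2p^r,\qquad
 c_i^r=r\,(\Div V_i)(r^2s,\Phi_r(\zeta)),
\end{equation}
and $c_i^r\to0$ in every $C^k$. So uniform hypoellipticity applies to
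\eqref{eq:scaled} on $(0,\kappa)\times\B_1$ for small $r$.

\emph{Step 2: the rescaled density becomes constant.} Let
$L=\frac12\sum_iV_i^2$ and $w=|p-c_0|$. By convexity of the absolute value,
$\partial_tw\le L^*w+c_0|L^*1|$ in distributions. Choose
$\chi\in C_c^\infty(\B_1;[0,1])$ equal to $1$ on $\B_{1/2}$, and test with
$\chi\circ\Phi_r^{-1}$. Step 1 gives $|L(\chi\circ\Phi_r^{-1})|\le Cr^{-2}$ for
$t\le r^2$. Integrating from $t_k$ to $t\le\kappa r^2$ and letting
$k\to\infty$, we find
\[
 \int_{B(y,\lambda r)}w_t\le|B(y,r)|\big(\omega(r)+Cr^2\big)
 +\frac C{r^2}\int_0^{\kappa r^2}\!\!\int_{B(y,r)}w .
\]
Let $e(r)$ be the average of $w$ over $(0,\kappa r^2)\times B(y,r)$. By
doubling,
\[
 e(\lambda r)\le C\kappa\,e(r)+C\big(\omega(r)+r^2\big),
\]
with $C$ independent of $\kappa$. Decrease $\kappa$ so that
$C\kappa\le\frac12$. As $e$ is locally bounded for $r>0$, iteration gives
$e(r)\to0$.

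By the Jacobian bound, $p^r\to c_0$ in $L^1((0,\kappa)\times\B_1)$. Uniform
hypoellipticity bounds $p^r$ in $C^3$ on compact subsets, so $p^r\to c_0$ in
$C^2$ there. Since $c_0>0$, the rescaled velocity satisfies
\begin{equation}\label{eq:small}
 v^r:=-\tfrac12\sum_i\big(V_i^r\log p^r+c_i^r\big)V_i^r\longrightarrow0
 \quad\text{in }C^1\big([\lambda^2s_0,s_0]\times\B_{1/2}\big),
 \qquad s_0:=\kappa/2 .
\end{equation}

\emph{Step 3: uniqueness.} Let $Z$ and $Z'$ be two solutions as in the
statement. Put $\zeta_r(s)=\Phi_r^{-1}(Z_{r^2s})$, and define $\zeta'_r$
likewise. As long as $\zeta_r$ is defined and $s\le s_0$,
\[
 |\zeta_r(s)|\le\frac Cr\int_0^{r^2s_0}|u(t,Z_t)|\,\dd t
 \le C\Big(\int_0^{r^2s_0}|u(t,Z_t)|^2\,\dd t\Big)^{1/2}\longrightarrow0 .
\]
So for small $r$ both curves stay in $\B_{1/2}$ on $[0,s_0]$, and
$\Delta(r):=|\zeta_r(s_0)-\zeta'_r(s_0)|$ tends to zero with $r$.

By \eqref{eq:contract}, the distance between the two curves at
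$s=\lambda^2s_0$ is at most $\frac12\Delta(\lambda r)$. On
$[\lambda^2s_0,s_0]$ they are integral curves of $v^r$. By \eqref{eq:small} and
Gr\"onwall's lemma, their distance at most doubles on this interval when $r$ is
small. Hence $\Delta(r)\le\Delta(\lambda r)\le\Delta(\lambda^kr)$ for every
$k\ge1$. Letting $k\to\infty$ gives $\Delta(r)=0$ for all small $r$.
\end{proof}

\section{A counterexample with smooth coefficients}\label{sec:ce}

We work on $\T^2$, with coordinates $(x,y)$ and $T=2$. Consider
\begin{equation}\label{eq:ce}
 \dd X^1_t=\sigma(t)\,\dd W_t,\qquad\dd X^2_t=b(t,X^1_t)\,\dd t,
 \qquad\text{for which}\quad
 v=\big(-\tfrac12\sigma^2\partial_x\log p,\ b\big).
\end{equation}

\begin{theorem}\label{thm:ce}
There is a density $p_0$ on $\T^2$, with $\frac12\le p_0\le\frac32$ and
$p_0\in C^\alpha$ for every $\alpha<1$, for which each of the following
statements holds for some choice of $\sigma\in C^\infty(\R)$ and
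$b\in C^\infty(\R\times\T)$.
\begin{enumerate}
\item[\textup{(i)}] \emph{(No deterministic sampler.)} There is no mimicking
solution for which $Z_0$ is almost surely a Borel function of $Z_2$.
\item[\textup{(ii)}] \emph{(No forward flow.)} There is no mimicking solution
for which $Z_2$ is almost surely a Borel function of $Z_0$.
\item[\textup{(iii)}] \emph{(No uniqueness.)} There are infinitely many
mimicking solutions with distinct laws.
\end{enumerate}
\end{theorem}

These examples satisfy (C1), (C2) and (I1). Note that a positive Lipschitz
density on $\T^2$ would also satisfy (I2).

The construction alternates two kinds of stages. In a \emph{shear stage} the
drift turns a separation in $x$ into a separation in $y$. In a \emph{heat stage}
the score, which is rough in $y$, turns this into a much larger separation in
$x$. Shear followed by heat erases the roughness wherever the shear acts. We
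therefore keep an arc on which $b$ always vanishes. The roughness survives there
and diffuses out again in every heat stage.

\subsection{The construction}

For large integers $n$ put
\begin{gather*}
 k_n=\big\lceil\exp(e^{\sqrt n})\big\rceil,\qquad a_n=\frac1{k_{n-2}},\qquad
 \tau_n=\exp(-n^{1/4}),\qquad R_n=\exp(\tau_n^{-3}),\\
 \epsilon_n=(k_{n-2}/k_n)^{1/2},\qquad w_n=(k_{n-1}k_n)^{-1/2},\qquad
 \ell_n=\epsilon_nw_n .
\end{gather*}
The numbers $w_n$ and $\ell_n$ are the units of separation in $x$ and $y$ at
level $n$. They satisfy
\begin{equation}\label{eq:units}
 w_{n-1}=a_nk_n\ell_n .
\end{equation}
Call a sequence \emph{negligible} if it is $O(R_n^{-C})$ for every $C$. The
first and second differences of $\log k_n$ are at least $ce^{\sqrt n}/n$, which
is much larger than $\log R_n=\exp(3n^{1/4})$. So the following sequences are
negligible:
\begin{equation}\label{eq:negl}
 \epsilon_n,\quad w_{n-1},\quad\frac{w_n}{w_{n-1}},\quad
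 \frac{\ell_n}{\ell_{n-1}},\quad
 k_n\ell_n=\frac{a_{n+1}}{w_{n-1}},\quad
 \frac{a_{n-1}k_{n-1}}{a_nk_n},\quad
 \frac1{k_n\epsilon_n},\quad\frac1{k_n\epsilon_{n-1}} .
\end{equation}

Fix a large integer $N$. Constants below do not depend on $N$ or $n$. Let
\[
 p_0(x,y)=1+\sum_{j>N}a_j\cos(k_jy).
\]
Since $\log k_{j-2}/\log k_j\to1$, we have $\sum_ja_jk_j^\alpha<\infty$ for all
$\alpha<1$. So $p_0$ has the stated properties.

Fix $h\in C^\infty(\T)$ with $h(x)=x$ on $[-1,1]$ and $h=0$ on $[\pi-1,\pi+1]$.
A \emph{cascade} is a sequence of adjacent time intervals
\[
 S_N,\ H_{N+1},\ S_{N+1},\ H_{N+2},\ S_{N+2},\ \dots,
 \qquad|S_n|=|H_n|=n^{-2},
\]
converging monotonically to $t=1$. The \emph{left} cascade lies in $(\frac12,1)$
and the \emph{right} cascade in $(1,\frac32)$. We use the left cascade for (i),
the right one for (ii), and both for (iii). The coefficients are as follows.
\begin{itemize}
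\item On $H_n$, $b=0$ and $\int_{H_n}\sigma^2\,\dd t=\tau_n$.
\item On $S_n$, $\sigma=0$ and $b(t,x)=\beta(t)h(x)$, with
$\int_{S_n}\beta\,\dd t=\epsilon_n$.
\item At all other times $\sigma=b=0$.
\end{itemize}
On each interval, $\sigma$ or $\beta$ is a multiple of a rescaled copy of one
smooth bump, positive inside and flat at the ends. Since $\tau_n$ and
$\epsilon_n$ decay faster than every power of $n$, the functions $\sigma$ and
$b$ are $C^\infty$.

The stochastic flow of \eqref{eq:ce} preserves area. Writing $p_0(y)$ for
$p_0(x,y)$, we get
\[
 p_t(x,y)=\E\,p_0\big(y-\Lambda_t(x)\big),\qquad
 \Lambda_t(x)=\int_0^tb\Big(s,x-\int_s^t\sigma\,\dd W\Big)\dd s .
\]
Hence $\frac12\le p\le\frac32$, the $C^{1/2}$ norm of $p_t$ is bounded
uniformly, and
\[
 p_t(x,y)=1+\sum_{j>N}a_j\re\big(\psi_j(t,x)e^{\ii k_jy}\big),\qquad
 \psi_j(t,x)=\E\,e^{-\ii k_j\Lambda_t(x)},\qquad|\psi_j|\le1 .
\]
The stage $S_n$ multiplies $\psi_j$ by $e^{-\ii k_j\epsilon_nh}$. The stage
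$H_n$ applies $P_{\tau_n}$, where $P_\tau$ is convolution with the Gaussian of
variance $\tau$.

The total variance $\int\sigma^2$ is small for large $N$. So if
$|x-\pi|\le\frac12$, then $\Lambda_t(x)=0$ with probability at least $\frac34$.
This gives
\begin{equation}\label{eq:reservoir}
 \re\psi_j(t,x)\ge\tfrac12\qquad
 \text{for all $j$, all $t$ and }|x-\pi|\le\tfrac12 .
\end{equation}

\subsection{Solution of the PF-ODE on one stage}

Across $S_n$, a trajectory moves by $(x,y)\mapsto(x,y+\epsilon_nh(x))$. On
$H_n$ the coordinate $y$ is constant and the motion in $x$ preserves quantiles,
as in the one-dimensional formula of \cite{Cont}.

To make this explicit, let the superscripts $-$ and $+$ denote values at the
beginning and the end of $H_n$. Lift $x$ to $\R$ and put
\begin{gather*}
 \Psi_j^-(x)=\int_0^x\psi_j^-,\qquad\Psi_j^+=P_{\tau_n}\Psi_j^-,\\
 Q^\pm(x,y)=x+\sum_{j>N}a_j\re\big(\Psi_j^\pm(x)e^{\ii k_jy}\big).
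\end{gather*}
Then $\partial_xQ^\pm=p^\pm$, and $|\Psi_j^\pm|\le2$ on $[-1,1]$. Let $Q$ solve
$\partial_tQ=\frac12\sigma^2\partial_x^2Q$ on $H_n$, starting from $Q^-$. Along
a trajectory its derivative is $\frac12\sigma^2\partial_xp+p\,\dot x=0$.
Therefore every mimicking solution satisfies, almost surely,
\begin{equation}\label{eq:quantile}
 Q^-(x^-,y)=Q^+(x^+,y).
\end{equation}
This relation defines a homeomorphism of $\T^2$. Since
$|Q^+-Q^-|\le\frac32\sqrt{\tau_n}$, we have $|x^+-x^-|\le3\sqrt{\tau_n}$. For
large $N$ the sum of these bounds is less than $\frac14$.

Fix one cascade and a mimicking solution $Z$. Let $z_n=(x_n,y_n)$ be the
position of $Z$ at the endpoint of $S_n$ farthest from $t=1$. Then
$z_n\to Z_1$, and
\[
 z_{n-1}=F_n(z_n),
\]
where the homeomorphism $F_n$ crosses $H_n$ and then $S_{n-1}$. It runs forwards
in time in the right cascade and backwards in the left one.

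For a point $z=(x,y)$ with $|x|\le\frac34$, let $x^\pm$ be the first coordinates
at the two ends of $H_n$ in the computation of $F_n(z)$. Define
\begin{equation}\label{eq:gamma}
 m_n(z)=\im\Big(\big(\Psi_n^+(x^+)-\Psi_n^-(x^-)\big)e^{\ii k_ny}\Big),\qquad
 \gamma_n(z)=\frac{m_n(z)}{p^\pm(x^\pm,y)} .
\end{equation}
Here, and in the next lemma, the upper sign is for the right cascade and the
lower sign for the left one. Note that $|\gamma_n|\le8$.

\begin{lemma}[Linearisation at the right scale]\label{lem:lin}
There is a negligible sequence $\nu_n$, independent of $N$, with the following
property. Let $n>N$, and let $z$ and $z'=z+(w_n\xi,\ell_n\eta)$ have first
coordinates in $[-\frac34,\frac34]$, with $|\xi|,|\eta|\le R_n$. Then
$F_n(z')=F_n(z)+(w_{n-1}\xi',\ell_{n-1}\eta')$, where
\[
 |\xi'\mp\gamma_n(z)\eta|\le\nu_n,\qquad|\eta'-\gamma_n(z)\eta|\le\nu_n .
\]
\end{lemma}

\begin{proof}
Let $\delta x^\pm$ be the differences of the first coordinates at the two ends
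of $H_n$, and let $\delta y=\ell_n\eta$. All these first coordinates lie in
$[-1,1]$. Subtract the identities \eqref{eq:quantile} for the two points, moving
first in $y$ and then in $x$. In the $y$-increment, we bound the modes $j<n$ by
their Lipschitz constants and the modes $j>n$ by their amplitudes, and we expand
the mode $n$ to first order. This gives
\[
 \bar p^+\delta x^+-\bar p^-\delta x^-=a_nk_nm_n(z)\,\delta y
 +O\big(a_{n-1}k_{n-1}|\delta y|+a_nk_n^2|\delta y|^2+a_{n+1}\big).
\]
Here $\bar p^\pm$ is an average of $p^\pm$ over points within
$|\delta x^\pm|+|\delta y|$ of $(x^\pm,y)$.

Divide by $w_{n-1}$. By \eqref{eq:units} and \eqref{eq:negl}, the right side
becomes $m_n(z)\eta$ plus a negligible error. The incoming difference is
$\delta x^\mp=w_n\xi$, and its contribution is negligible too. The outgoing
difference is $\delta x^\pm=w_{n-1}\xi'$. So $\pm\bar p^\pm\xi'-m_n(z)\eta$ is
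negligible, and in particular $|\xi'|\le CR_n$. By H\"older continuity,
\[
 \bar p^\pm-p^\pm(x^\pm,y)=O\big((R_nw_{n-1})^{1/2}\big),
\]
which is negligible. This proves the first estimate.

Since $h(x)=x$ on $[-1,1]$, crossing $S_{n-1}$ changes $\delta y$ to
$\ell_n\eta\pm\epsilon_{n-1}w_{n-1}\xi'$. Thus
$\eta'=(\ell_n/\ell_{n-1})\eta\pm\xi'$, and the second estimate follows.
\end{proof}

The next lemma shows that enough roughness arrives from the arc around $\pi$.

\begin{lemma}[The multiplier is rarely small]\label{lem:mult}
For $n>N$,
\[
 \Prob\big(|x_n|\le\tfrac34,\ |\gamma_n(z_n)|<\exp(-\tau_n^{-2})\big)
 \le Cn^{-2}.
\]
\end{lemma}

\begin{proof}
\emph{The function $\Psi_n^-$ is negligible on $[-1,1]$.} The stage just before
$H_n$ in time is a shear of size $\epsilon\in\{\epsilon_{n-1},\epsilon_n\}$. At
the start of that shear, $\psi_n$ is either the constant $1$ or the output of a
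heat stage of variance at least $\tau_{n+1}$. So
$\psi_n^-(x)=g(x)e^{-\ii k_n\epsilon x}$ on $[-1,1]$, with $|g|\le1$ and
$|g'|\le\tau_{n+1}^{-1/2}$. Integration by parts gives
\[
 |\Psi_n^-|\le\frac{2+\tau_{n+1}^{-1/2}}{k_n\epsilon}\qquad\text{on }[-1,1].
\]

\emph{The function $\Psi_n^+$ is rarely small.} Since $|\Psi_n^-(x)|\le|x|$, the
function $\Psi_n^+$ extends to an entire function with
$|\Psi_n^+(x+\ii s)|\le(1+|x|)e^{s^2/(2\tau_n)}$. Its derivative is $\psi_n^+$.
By \eqref{eq:reservoir}, $|\Psi_n^+(x_*)|\ge\frac14$ at one of the points
$x_*=\pi\pm\frac12$.

We use Cartan's estimate \cite[Chapter~I, Theorem~11]{Levin}. It states that if
$f$ is holomorphic on $\{|\zeta|\le2eR\}$, $f(0)=1$ and $0<\delta<1$, then
\[
 \log|f(\zeta)|\ge-\Big(2+\log\frac{3e}{2\delta}\Big)
 \log\max_{|\zeta'|=2eR}|f(\zeta')|
\]
for $|\zeta|\le R$, outside discs whose radii sum to at most $4\delta R$. Take
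$f=\Psi_n^+(x_*+\cdot)/\Psi_n^+(x_*)$, $R=5$ and $\delta=n^{-2}$. Then
\[
 |\Psi_n^+(x)|\ge\exp(-C\tau_n^{-1}\log n)
\]
for all $x\in[-1,1]$ outside a set of measure $Cn^{-2}$.

For each such $x$ we have
$|\im(\Psi_n^+(x)e^{\ii k_ny})|\ge n^{-2}|\Psi_n^+(x)|$ for all $y$ outside a
set of measure $Cn^{-2}$. The position of $Z$ at the end of $H_n$ has density at
most $\frac32$, so it lies in one of the exceptional sets with probability at
most $Cn^{-2}$. Off these sets, \eqref{eq:gamma} gives
$|\gamma_n|\ge\exp(-\tau_n^{-2})$, provided $N$ is large.
\end{proof}

\subsection{Failure of the deterministic flow}

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
We keep the cascade and the mimicking solution fixed. Let $G_n:\T^2\to\T$ be the
second component of $F_{N+1}\circ\dots\circ F_n$, so that $y_N=G_n(z_n)$.

Let $E_n$ be the set of points $z=(x,y)$ with $|x|\le\frac12$ whose orbit under
$F_n,F_{n-1},\dots$ has multipliers $|\gamma_j|\ge\exp(-\tau_j^{-2})$ for all
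$N<j\le n$. An orbit that starts in $|x|\le\frac12$ stays in $|x|\le\frac34$.
So Lemma~\ref{lem:mult} gives
\begin{equation}\label{eq:good}
 \Prob\big(|x_n|\le\tfrac12,\ z_n\notin E_n\big)\le C/N .
\end{equation}

\emph{Step 1: very short segments are stretched to a fixed length.} Let
$z=(x,y)\in E_n$. Along its orbit put $\Gamma_j=\gamma_{N+1}\cdots\gamma_j$,
with $\Gamma_N=1$. We claim that
\begin{equation}\label{eq:stretch}
 \dist\big(G_n(x,y+\lambda\ell_n/\Gamma_n),\ G_n(z)+\lambda\ell_N\big)\le\ell_N
 \qquad\text{for }|\lambda|\le10 .
\end{equation}
Let $(w_j\xi_j,\ell_j\eta_j)$ be the difference of the two orbits at level $j$,
so that $\xi_n=0$ and $\eta_n=\lambda/\Gamma_n$. Take $N$ so large that
$\sum_{i>N}8^i\nu_i\le1$. We show by downward induction on $j$ that
\[
 |\eta_j-\lambda/\Gamma_j|\le\sum_{i=j+1}^n8^{\,i-j-1}\nu_i\le1,\qquad
 |\xi_j|\le|\eta_j|+1 .
\]
These bounds hold for $j=n$. If they hold at a level $j>N$, then
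\[
 |\xi_j|,\,|\eta_j|\le10\exp(j\tau_j^{-2})+2\le R_j .
\]
So Lemma~\ref{lem:lin} applies, and with $|\gamma_j|\le8$ it gives the bounds at
level $j-1$. The case $j=N$ is \eqref{eq:stretch}. The vertical segment in
\eqref{eq:stretch} has length at most $2R_n\ell_n$, which tends to zero.

\emph{Step 2: $y_N$ is not determined by $Z_1$.} Let $\mathcal N$ be the set of
points $z$ in the strip $\{|x|<\frac12\}$ at which the conditional law of $y_N$
given $Z_1=z$ is a Dirac mass. We claim that
\begin{equation}\label{eq:dirac}
 \Prob(Z_1\in\mathcal N)\le C/N .
\end{equation}
By Lusin's theorem, it suffices to prove this bound for compact sets
$K\subset\mathcal N$ on which the position of the mass, taken in $[0,2\pi)$, is
continuous. Extend this position to a continuous function $\phi$ on $\T^2$, and
put
\[
 D_n=\{z:\dist(G_n(z),\phi(z))>\ell_N\}.
\]

For large $n$, the function $\phi$ oscillates by at most $\ell_N$ on each
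segment of Step 1. By \eqref{eq:stretch}, two parameters $\lambda$ that give
points outside $D_n$ differ by at most $5$. So $D_n$ fills at least three
quarters of each segment.

Let $K^\delta$ be the $\delta$-neighbourhood of $K$. For large $n$, the segments
centred in $E_n\cap K^\delta$ lie in $K^{2\delta}$. Apply the weak-type maximal
inequality on each vertical circle, and use $\frac12\le p\le\frac32$. We obtain
\[
 \Prob(z_n\in E_n\cap K^\delta)\le C\,\Prob(z_n\in D_n\cap K^{2\delta}).
\]
Now let $n\to\infty$. By \eqref{eq:good}, the left side is at least
$\Prob(Z_1\in K)-C/N-o(1)$. On the event $\{Z_1\in K\}$ we have
$G_n(z_n)=y_N=\phi(Z_1)$ and $\phi(z_n)\to\phi(Z_1)$, so $z_n\notin D_n$
eventually. Hence the right side is at most
$C\,\Prob(Z_1\in K^{3\delta}\setminus K)+o(1)$. Letting $\delta\to0$ proves
\eqref{eq:dirac}.

\emph{Step 3: conclusion.} The point $Z_1$ lies in the strip with probability at
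least $1/(4\pi)$. Choose $N$ so that the bound in \eqref{eq:dirac} is less than
$1/(8\pi)$.

With the left cascade alone, $z_N=Z_0$ and $Z_1=Z_2$, which proves (i). With the
right cascade alone, $z_N=Z_2$ and $Z_1=Z_0$, which proves (ii).

With both cascades, let $Y_-,Y_+\in[0,2\pi)$ be the second coordinates of $Z_0$
and $Z_2$. By \eqref{eq:dirac}, with positive probability both have nonzero
conditional variance given $Z_1$. Glue the paths on $[0,1]$ and on $[1,2]$ so
that they are conditionally independent given $Z_1$. Reweight the resulting law
by
\[
 1+c\,\big(Y_--\E[Y_-\mid Z_1]\big)\big(Y_+-\E[Y_+\mid Z_1]\big),
 \qquad|c|\le(2\pi)^{-2}.
\]
This does not change the law of either half of the path, so each $c$ gives a
mimicking solution. The expected conditional covariance of $Y_-$ and $Y_+$ is a
nonzero multiple of $c$. These laws are therefore distinct, which proves (iii).
\end{proof}

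\begin{remark}[Euclidean space]
Embed $\T^2\times(0,1)$ in $\R^3$. Multiply $p_0$ by a smooth compactly
supported density in the third variable, and multiply the vector fields by a
cut-off equal to $1$ on its support. The third variable is conserved, and
conditioning on it gives back the examples above. So the three failures also
occur in $\R^3$, with compactly supported $C^\infty$ coefficients and a
compactly supported density in $\bigcap_{\alpha<1}C^\alpha$.
\end{remark}

\section{Implications for generative modeling}\label{sec:disc}

\begin{enumerate}
\item \textbf{For the standard models, the exact encoder and decoder are
inverse maps.} For the models of Corollary~\ref{cor:models}, with data of finite
entropy and second moment, this holds almost everywhere on all of $[0,T]$. It
needs neither early stopping nor a bound on the divergence of $v$.

\item \textbf{Smoothness of the noising process does not certify the sampler.}
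In Theorem~\ref{thm:ce}(i) the score and the terminal law are exact, and still
no deterministic solution of the reverse ODE has the right marginals. The
obstruction sits at an interior time, so stopping near the data end does not
remove it. When a degenerate noising process is designed or learned, a rank
condition or an analytic parametrisation rules this out, under (C1) and (I1).

\item \textbf{Smoothing the data once is enough.} If the data have finite second
moment, adding a small nondegenerate Gaussian perturbation gives (I1) and (I2).
Theorem~\ref{thm:fisher} then applies to every noising process that satisfies
(C1) and (C2), however degenerate.
\end{enumerate}

These results are qualitative and concern the exact score. They give no error
bound for a learned score, and they do not cover the initial time when the data
law is singular.

\end{document}
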